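\documentclass[conference,a4paper]{IEEEtran}
	\newtheorem{theorem}{Theorem}
	\newtheorem{lemma}[theorem]{Lemma}
	\newtheorem{corollary}[theorem]{Corollary}
	\newtheorem{definition}[theorem]{Definition}
	\newtheorem{proposition}[theorem]{Proposition}
\usepackage{amsmath, mathtools, amssymb}
	\def\>{\succcurlyeq}
\usepackage[noadjust]{cite}

\begin{document}

\title{Bounded-Run Rules Prove Almost All, but Not All,
	Inequalities Between Polarized BECs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	$0^p 1^q \> 1^r 0^s$, with real exponents, is the building block with which
	Lin and Wang compare the bit channels of a polar code over binary erasure
	channels.  We ask how much can be proved by rewriting substrings with true
	inequalities that have at most $k$ runs on each side, the run lengths being
	arbitrary nonnegative reals.  Among the true inequalities between binary
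	strings of length $n \to \infty$, we show that $k = 2$ misses a positive
	fraction, that $k = 3$ misses a vanishing fraction, and that every fixed $k$
	misses some.  For the last claim, we show that the gap between two
	comparable bit channels can, after rescaling, approximate any nonnegative
	continuous function, whereas a small gap produced by $k$-run rules cannot.
\end{abstract}

\section{Introduction}

	To construct a polar code \cite{Ari09} is to rank its bit channels, and a
	comparison that holds regardless of the underlying channel needs to be made
	only once.  Such comparisons come in the form of rules: replacing $0$ by $1$
	in the binary index of a bit improves it \cite{MoT09}, and so does replacing
	$01$ by $10$ \cite{BDO16, Sch16}.  Over binary erasure channels (BECs) the
	list of rules keeps growing \cite{WuS19}.  We know that $011$ beats $10$
	\cite{WaD23} and that $100^m01$ beats $010^m10$ \cite{DrC21, WaC23}, where
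	exponents denote repetition.

	Lin and Wang \cite{LiW23} enlarged the list considerably by letting the
	exponents be real.  They found optimal rules of the form ``$0^p 1^q$ beats
	$1^r 0^s$'' and chained them by means of a Green's theorem.  One may hope
	that a few more theorems of this kind, with a few more runs, would finish
	the subject.  We show that one more run finishes almost all of it, and that
	no number of runs finishes all of it.

	Following \cite{LiW23}, let $I_0^p(x) \coloneqq x^{2^p}$ and $I_1^q(x)
	\coloneqq 1 - (1-x)^{2^q}$.  A \emph{run} is a symbol $0^p$ or $1^q$.  In
	this paper, a \emph{realistic string} is a finite concatenation of runs with
	nonnegative real exponents.  Adjacent runs of the same letter merge, and
	empty runs are dropped.  A string $a$ defines a function $I_a$ by applying
	its runs from left to right, so that $I_{ab} = I_b \circ I_a$.  For a binary
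	string, $I_a(x)$ is the capacity of bit channel $a$ over the BEC of capacity
	$x$.  Write $a \> b$ if $I_a \geq I_b$ on $[0,1]$.

	A \emph{$k$-run rule} is any true inequality $u \> v$ between realistic
	strings with at most $k$ runs each.  Write $a \>_k b$ if $a$ can be turned
	into $b$ by finitely many steps $cud \to cvd$, where $u \> v$ is a $k$-run
	rule and $c, d$ are realistic strings.  The main theorem of \cite{LiW23} is
	a family of $2$-run rules.  Their Green's theorem, applied to the region
	between two northeastward staircases, is an instance of $\>_2$, because the
	region can be crossed one rectangle at a time.

	\begin{theorem}[main theorem]                               \label{thm:main}
		Draw $a$ and $b$ independently and uniformly from $\{0,1\}^n$.  As $n
		\to \infty$, we have $\Pr\{a \> b\} \to 1/4$.  Moreover:
		\begin{enumerate}
			\item[(i)] $\limsup \Pr\{a \>_2 b\} < 1/4$.
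			\item[(ii)] $\Pr\{a \>_3 b\} \to 1/4$.
			\item[(iii)] For every $k$ and every sufficiently large $n$, some
				$a, b \in \{0,1\}^n$ satisfy $a \> b$ but not $a \>_k b$.
		\end{enumerate}
	\end{theorem}

	Parts (i) and (ii) say that three is the exact number of runs needed to
	prove almost every true inequality.  The same holds for the self-dual
	inequalities, which compare a string with its bitwise complement
	(Corollary~\ref{cor:dual}).  Part (iii) implies that no finite list of rules
	generates the order, and neither does a finite list of families
	parametrized by run lengths.  It comes with no explicit bound on $n$.  Its
	examples are supplied by our second result.

	\begin{theorem}[every shape is a gap]                      \label{thm:shape}
		Let $g\colon (0,1) \to [0,\infty)$ be continuous.  There are binary
		strings $a_j \> b_j$ of equal length, with $a_j$ beginning with $0$ and
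		$b_j$ with $1$, and positive numbers $\eta_j \to 0$, such that
		\[ \frac{I_{a_j}(I_{b_j}^{-1}(y)) - y}{\eta_j} \longrightarrow g(y) \]
		uniformly on compact subsets of $(0,1)$.
	\end{theorem}

	The closest earlier works are the following.  Wang and Dr\u{a}goi
	\cite{WaD23} tabulate how much of the order on $\{0,1\}^8$ is explained by
	the known rules.  Wang and Chin \cite{WaC23} raise the issue of which rules
	are independent, and they generate infinite families from ``rules of
	rules.''  Part (iii) survives the addition of finitely many of these, in
	their prefix form (Corollary~\ref{cor:tbm}).  Reliability polynomials of
	general networks can cross arbitrarily often \cite{Kel00};
	Theorem~\ref{thm:shape} concerns the much smaller family of polarized BECs,
	and pairs that never cross.  We borrow two techniques: the Noetherian
	argument of Novikov and Yakovenko \cite{NoY99}, and the doubling
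	construction of Prouhet, Thue, and Morse \cite{AlS99}.

	Section~\ref{sec:coord} sets up two coordinates.  Section~\ref{sec:two}
	finds an obstruction to $\>_2$, which previews the method for $\>_k$.
	Section~\ref{sec:three} adds the third run.  Section~\ref{sec:rigid}
	constrains the gaps that $k$-run rules can produce, and
	Section~\ref{sec:shape} proves Theorem~\ref{thm:shape}.
	Section~\ref{sec:main} assembles the main theorem.

\section{Viewing a String in Two Coordinates}                  \label{sec:coord}

	Let $|a|_0$ and $|a|_1$ be the total exponents of $0$ and $1$ in $a$, and
	let $|a|$ be their sum.  Let $\epsilon$ be the empty string.  The complement
	$\bar a$ satisfies $I_{\bar a}(x) = 1 - I_a(1-x)$, so complementing reverses
	both $\>$ and $\>_k$.  We call this \emph{duality}.  Recall that $1^q \>
	\epsilon \> 0^p$ and $1^q 0^p \> 0^p 1^q$ \cite[Theorem~2]{LiW23}.

	The first coordinate is $\Lambda(x) \coloneqq \ln(x/(1-x))$.  In it, a
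	string acts on $\mathbb R$ by $L_a \coloneqq \Lambda \circ I_a \circ
	\Lambda^{-1}$.

	\begin{lemma}[logit]                                       \label{lem:logit}
		For a realistic string $a$, the map $\psi \coloneqq L_a^{-1}$ satisfies
		$2^{-|a|} \leq \psi' \leq 1$ and $|\psi''/\psi'| \leq 1$.  If $a = 0^p$,
		then $\psi(t) \geq t + p \ln 2$.
	\end{lemma}

	The second coordinate is $\ln X(x)$, where $X(x) \coloneqq -\ln(1-x)$.  The
	run $1^q$ multiplies $X$ by $2^q$.  The run $0^p$ decreases $X$ by at most
	$p \ln 2$, since $1 - x^{2^p} \leq 2^p (1-x)$.

	\begin{lemma}[log-log]                                    \label{lem:loglog}
		In the coordinate $t = \ln X$, the run $0^p$ acts by a map $A_p$ with
		$1 < A_p' < 2^p$ for $p > 0$.  The function $B(t) \coloneqq 2t - A_1(t)$
		satisfies, on all of $\mathbb R$,
		\[ 0 < B' < 1, \quad 0 < B = O(e^t), \quad B = e^t + O(e^{2t}). \]
		Also, $B(t) - t \to 0$ as $t \to \infty$.
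	\end{lemma}

	Both lemmas are calculus; see Appendices \ref{pf:logit} and \ref{pf:loglog}.
	As $x \to 1$, the ratio $X(I_a(x))/X(x)$ tends to $2^{|a|_1}$.  Together
	with duality, this gives
	\begin{equation}                                          \label{equ:weight}
		a \> b \implies |a|_1 \geq |b|_1 \text{ and } |a|_0 \leq |b|_0.
	\end{equation}
	The bound $A_p' \leq 2^p$ and duality give
	\begin{equation}                                           \label{equ:crude}
		0^p 1^{r2^p} \> 1^r 0^p \quad\text{and}\quad 0^p 1^r \> 1^r 0^{p2^r}.
	\end{equation}
	These are real-exponent versions of facts in \cite{WaD23}.

\section{Two Runs: A First Obstruction}                          \label{sec:two}

	To show that a family of rules is incomplete, we look for an inequality that
	every step obeys and that adds up along a chain.  For two runs, the
	inequality involves the decoding order.  Define affine maps on $[0,1]$ by
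	\[
		J_{0^p}(\xi) \coloneqq 2^{-p} \xi, \qquad
		J_{1^q}(\xi) \coloneqq 1 - 2^{-q} (1-\xi),
	\]
	and $J_{ab} \coloneqq J_a \circ J_b$.  For a binary string, $J_a(0) = \sum_i
	a_i 2^{-i}$ is the fraction of bits decoded before bit $a$.  It turns out
	that two runs can show a much later bit to be better only when it is much
	better.

	\begin{proposition}[later bits need a margin]                \label{pro:two}
		If $a \>_2 b$, then for all $t \in \mathbb R$ and $\xi \in [0,1]$,
		\begin{equation}                                        \label{equ:fair}
			L_b^{-1}(t) - L_a^{-1}(t)
			\geq \tfrac12 \max\bigl( 0, J_a(\xi) - J_b(\xi) \bigr).
		\end{equation}
	\end{proposition}

	\begin{IEEEproof}
		Call the pair $(a,b)$ \emph{fair} if \eqref{equ:fair} holds.  Fairness
		is transitive.  Appending a common suffix $d$ only replaces $(t,\xi)$ by
		$(L_d^{-1}(t), J_d(\xi))$.  Prepending a common prefix $c$ multiplies
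		the right side by $2^{-|c|}$ and, by Lemma~\ref{lem:logit}, the left
		side by at least that.  So it suffices to show that $2$-run rules are
		fair.

		\emph{Inserting zeros and deleting ones.}  The pair $(\epsilon, 0^p)$ is
		fair by Lemma~\ref{lem:logit} and $1 - 2^{-p} \leq p \ln 2$.  By
		duality, so is $(1^q, \epsilon)$.

		\emph{Swapping.}  Let $(a,b) = (1^q 0^p, 0^p 1^q)$.  Then $J_a - J_b =
		(1-2^{-p}) (1-2^{-q}) \leq \ln(2)^2 pq$.  The left side of
		\eqref{equ:fair} is smooth in $(p,q,t)$ and vanishes when $pq = 0$.  Its
		Taylor expansion, locally uniform in $t = \Lambda(x)$, is $\ln(2)^2 pq\,
		(\kappa + O(p+q))$, where
		\begin{align*}
			\kappa
			& = \frac{-x \ln x - (1-x) \ln(1-x) - \ln(x) \ln(1-x)}{x(1-x)} \\
			& = 1 - \Bigl( \frac{X(x)}x - 1 \Bigr)
			        \Bigl( \frac{X(1-x)}{1-x} - 1 \Bigr).
		\end{align*}
		The power series of $X$ gives $0 \leq X(x)/x - 1 \leq x/(2-2x)$, so
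		$\kappa \geq 3/4$.  Now fix any $p, q, t$, and perform the swap as $N^2$
		swaps of $1^{q/N}$ with $0^{p/N}$.  The points $L_d^{-1}(t)$ at which
		the small swaps are evaluated lie in a compact set independent of $N$.
		For large $N$, each small swap satisfies \eqref{equ:fair} there.  Hence
		the whole swap satisfies it at $t$.

		By \eqref{equ:weight}, these moves generate every $2$-run rule that is
		not of the following form.

		\emph{The rule $a = 0^p 1^q \> 1^r 0^s = b$.}  Suppose first that $q
		\leq r2^p$ and $s \leq p2^r$.  The concavity of $z \mapsto 1 - 2^{-z}$
		gives
		\begin{align*}
			J_a(0) & = 2^{-p} (1 - 2^{-q}) \leq 1 - 2^{-r} = J_b(0), \\
			1 - J_b(1) & = 2^{-r} (1 - 2^{-s}) \leq 1 - 2^{-p} = 1 - J_a(1).
		\end{align*}
		Thus $J_a \leq J_b$ on $[0,1]$, and the pair is fair.  If $q > r2^p$ or
		$s > p2^r$, use the respective chain
		\begin{gather*}
			0^p 1^q \> 0^p 1^{r2^p} \> 1^r 0^p \> 1^r 0^s, \\
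			0^p 1^q \> 0^p 1^r \> 1^r 0^{p2^r} \> 1^r 0^s.
		\end{gather*}
		The middle steps are true by \eqref{equ:crude} and belong to the case
		just treated.  The outer steps delete ones or insert zeros, by
		\eqref{equ:weight}.
	\end{IEEEproof}

\section{Three Runs: $1^r 0^s 1^q \> 0^p 1^q 0^s$}             \label{sec:three}

	In this section we combine Lin and Wang's rules with a single family of
	$3$-run rules.  Here is the form in which we use their result.

	\begin{lemma}[rectangle, from \cite{LiW23}]                 \label{lem:rect}
		For all $p, q \geq 0$ and $x \in (0,1)$, there are $r, s \geq 0$ such
		that $0^p 1^q \> 1^r 0^s$, with equality at $x$.
	\end{lemma}

	This is trivial if $pq = 0$.  Otherwise it is \cite[Theorem~15]{LiW23} for a
	rectangle.  Indeed, each point $(u,v)$ of their plane carries a capacity
	$Y(u-v)$, and $Y$ decreases from $1$ to $0$.  Take the rectangle whose
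	southwest, southeast, and northeast corners carry $x$, $I_{0^p}(x)$, and
	$I_{0^p1^q}(x)$.  Its south and east sides read $0^p$ and $1^q$ by
	\cite[Proposition~14]{LiW23}.

	\begin{lemma}[bridge]                                     \label{lem:bridge}
		Let $p, q, r, s \geq 0$.  If $I_{1^r0^s}(y) \geq y \geq I_{0^p1^q}(y)$
		for some $y \in (0,1)$, then $1^r 0^s 1^q \> 0^p 1^q 0^s$.
	\end{lemma}

	\begin{IEEEproof}
		In the coordinate $\ln X$, the string $1^r 0^s$ has slope at least $1$.
		So for $x \geq y$ we have $I_{1^r0^s}(x) \geq x$, and hence
		\[ I_{1^r0^s1^q}(x) \geq I_{1^q}(x) \geq I_{0^p1^q0^s}(x). \]
		For $x \leq y$, duality gives $I_{0^p1^q}(x) \leq x$, and hence
		$I_{0^p1^q0^s}(x) \leq I_{0^s}(x) \leq I_{1^r0^s1^q}(x)$.
	\end{IEEEproof}

	Call an infinite binary sequence \emph{balanced} if its ones have limiting
	frequency $1/2$.  Write $\omega[n]$ for the first $n$ bits of $\omega$.

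	\begin{lemma}[normal form]                                \label{lem:normal}
		Let $\omega$ be balanced, let $y \in (0,1)$, and suppose
		$I_{\omega[n]}(y) \to 1$.  For all large $n$, the string $a = \omega[n]$
		satisfies $a \>_3 1^r 0^s 1^M 0^Z$, where $I_{1^r0^s}(y) \geq y$ and the
		numbers $s$, $|a|_1 - M$, and $|a|_0 - Z$ lie in $[0, n^{1/4}]$.
	\end{lemma}

	\begin{IEEEproof}
		Let $X_m \coloneqq X(I_{\omega[m]}(y))$, which tends to infinity.  A one
		doubles $X_m$ and a zero multiplies it by $1 - o(1)$.  Thus $X_m =
		2^{m/2 + o(m)}$.  Split $a = a' a'' a'''$, where $|a'| = m \coloneqq
		\lceil \sqrt{\log_2 n} \rceil$ and $|a'a''| = \lceil 4 \log_2 n \rceil$.

		We first rewrite $a'$ from right to left without changing its value at
		$y$.  The current string has the form $c\, 1^r 0^\sigma$, starting with
		$c = a'$ and $r = \sigma = 0$.  If $c$ ends in $1$, move that letter
		into $1^r$.  If $c = c'0$, use Lemma~\ref{lem:rect} at $x = I_{c'}(y)$
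		to replace $01^r$ by $1^{r'} 0^{s'}$.  Here $r' \leq r$ by
		\eqref{equ:weight}.  Also $01^r \> 01^{r'} \> 1^{r'} 0^{2^{r'}}$ by
		\eqref{equ:crude}, so equality at $x$ forces $s' \leq 2^{r'}$.  When $c$
		is used up, we have $a' \>_2 1^r 0^\sigma$ with equality at $y$, where
		$r \leq m$ and $\sigma \leq m2^m$.

		Next, use $10 \> 01$ to sort $a''$ into $0^z 1^K$ and $a'''$ into $0^Z
		1^M$.  Since $K = (2 + o(1)) \log_2 n$, we have $2^K > n$.  Therefore
		$X(I_{1^K0^Z}(1/2)) \geq (2^K - Z) \ln 2 \geq X(1/2)$.  Dually,
		$I_{0^K1^M}(1/2) \leq 1/2$.  Lemma~\ref{lem:bridge} gives $1^K 0^Z 1^M
		\> 0^K 1^M 0^Z$.

		We have reached $1^r 0^s 1^M 0^Z$ with $s = \sigma + |a''| = n^{o(1)}$.
		The counts $M$ and $Z$ omit only the letters of $a'a''$.  Finally,
		$X(I_{1^r0^s}(y)) \geq X_m - |a''| \ln 2 \to \infty$.
	\end{IEEEproof}

	\begin{proposition}[three runs suffice]                    \label{pro:three}
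		Let $\omega$ and $\omega'$ be balanced.  Suppose $I_{\omega[n]}(y) \to
		1$ and $I_{\omega'[n]}(y) \to 0$ for some $y \in (0,1)$.  Then, for all
		large $n$, the inequality $|\omega[n]|_1 - |\omega'[n]|_1 \geq n^{1/3}$
		implies $\omega[n] \>_3 \omega'[n]$.
	\end{proposition}

	\begin{IEEEproof}
		Apply Lemma~\ref{lem:normal} to $\omega$, and its dual to $\omega'$.
		The latter gives $0^p 1^q 0^{Z'} 1^{M'} \>_3 \omega'[n]$ with
		$I_{0^p1^q}(y) \leq y$ and $q \leq n^{1/4}$.  The surplus of $n^{1/3}$
		ensures $M - q \geq M'$ and $Z' - s \geq Z$.  Hence
		\[
			(1^r 0^s 1^q) (1^{M-q} 0^Z) \>_3 (0^p 1^q 0^s) (0^{Z'-s} 1^{M'}),
		\]
		because the first factors form a bridge and the second factors form a
		$2$-run rule.
	\end{IEEEproof}

\section{Local Rigidity for $k$ Runs}                          \label{sec:rigid}

	We now look for an obstruction that works for every $k$.  It costs nothing
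	to allow more general steps.  A \emph{signed string} may have negative
	exponents, and $v^{-1}$ is $v$ reversed with its exponents negated.

	\begin{definition}[signed steps]
		A \emph{signed $k$-rule} is a true inequality $u \> v$ between signed
		strings that have at most $k$ runs each and no exponent below $-k$.  A
		\emph{signed $k$-step} is $cud \to cvd$, where $u \> v$ is such a rule,
		$c$ is any signed string, and $d$ is a realistic string.
	\end{definition}

	Define the \emph{gap} of a pair to be $\Delta_{a,b}(t) \coloneqq
	L_a(L_b^{-1}(t)) - t$.  In this section, $C$ denotes constants that depend
	only on $k$.  The key point is that the gap of a rule obeys a differential
	equation in which the exponents do not appear.

	\begin{lemma}[one ODE for all exponents]                     \label{lem:ode}
		For every $k$ there is an $\ell \geq 2$ with the following property.
		For a signed $k$-rule $u \> v$, put $G \coloneqq L_u \circ L_v^{-1}$ and
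		$f \coloneqq \Delta_{u,v}$.  Then $|G''/G'| \leq C(1 + G')$ everywhere.
		Wherever $G' \leq M$, we have
		\begin{equation}                                         \label{equ:ode}
			|f^{(\ell)}| \leq C_M \sum_{j<\ell} |f^{(j)}|,
		\end{equation}
		with $C_M$ depending only on $k$ and $M$.
	\end{lemma}

	\begin{IEEEproof}
		Pad $u$ and $v$ with empty runs so that each has $k$ runs, and write
		$v^{-1} u = \beta_1^{e_1} \dotsm \beta_{2k}^{e_{2k}}$ with $\beta_i \in
		\{0,1\}$.  Let $x_0 \coloneqq \Lambda^{-1}(t)$, let $x_i$ be its image
		after $i$ runs, and let $w_i \coloneqq d\Lambda(x_i)/dt$.  Thus $w_0 =
		1$ and $w_{2k} = G'$.  The chain rule gives
		\begin{align*}
			(1-x_i) w_i & = 2^{e_i} (1-x_{i-1}) w_{i-1}
			&& \text{if } \beta_i = 0, \\
			x_i w_i & = 2^{e_i} x_{i-1} w_{i-1}
			&& \text{if } \beta_i = 1.
		\end{align*}
		Logarithmic differentiation removes $e_i$, leaving
		\begin{align*}
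			x_i' & = x_i (1-x_i) w_i, \\
			w_i' & = w_i \sum_{j=1}^i \bigl(
			         (x_j - \beta_j) w_j - (x_{j-1} - \beta_j) w_{j-1} \bigr).
		\end{align*}
		By Lemma~\ref{lem:logit}, $w_i/w_{i-1}$ lies between $1$ and $2^{e_i}$.
		We have $e_i \leq k$ for $i \leq k$, and $e_i \geq -k$ for $i > k$.
		Hence $0 < w_i \leq 2^{k^2} (1 + G')$ for all $i$.  The equation for
		$w_{2k}'$ now gives the bound on $G''/G'$.

		The rest follows \cite{NoY99}.  The system defines a derivation
		$\partial$ on $\mathbb R[x_0, \dotsc, x_{2k}, w_1, \dotsc, w_{2k}]$.
		For $j \geq 1$, the derivative $f^{(j)}$ is the value of the polynomial
		$Q_j \coloneqq \partial^{j-1} (w_{2k} - 1)$.  By Hilbert's basis
		theorem, the ideals $(Q_1, \dotsc, Q_j)$ stabilize.  So for all large
		$\ell$ there are polynomials $R_j$ with $Q_\ell = \sum_{1 \leq j < \ell}
		R_j Q_j$.  All of this depends only on $(\beta_1, \dotsc, \beta_{2k})$,
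		which has finitely many values, so one $\ell$ serves every rule.  Where
		$G' \leq M$, all variables are bounded, and so are the $R_j$.
	\end{IEEEproof}

	\begin{lemma}[one step]                                     \label{lem:step}
		There is a $\delta \in (0, 1/\ell]$, depending only on $k$, with the
		following property.  Let $D$ be the gap of a signed $k$-step, and
		suppose $D \leq 1$ on $[-2,2]$.  Then, for any points $\tau_i \in
		[-2i\delta, -2i\delta + \delta]$,
		\[ \max_{[-2,2]} D \leq C \sum_{i=1}^\ell D(\tau_i). \]
	\end{lemma}

	\begin{IEEEproof}
		Let the step be $cud \to cvd$.  Take $G$ and $f$ from
		Lemma~\ref{lem:ode}, and put $\psi \coloneqq L_d^{-1}$.  The prefix
		cancels, so
		\begin{equation}                                        \label{equ:conj}
			G(\psi(t)) = \psi(t + D(t)).
		\end{equation}
		Let $\rho \coloneqq \psi'(0) \leq 1$.  By Lemma~\ref{lem:logit}, $e^{-3}
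		\rho \leq \psi' \leq e^3 \rho$ on $[-3,3]$.

		Let $\Omega \coloneqq \psi([-2,2])$.  By \eqref{equ:conj}, $G(\Omega)
		\subset \psi([-2,3])$.  So the lengths of $\Omega$ and $G(\Omega)$ are
		at most $5$, and the second is at most $2e^6$ times the first.  In
		particular, $G' \leq 2e^6$ somewhere on $\Omega$.  Integrating $|(\ln
		G')'| \leq C(1 + G')$ shows that $\ln G'$ varies by at most $10C$ on
		$\Omega$.  Thus \eqref{equ:ode} holds throughout $\Omega$, with a
		constant depending only on $k$.

		Rescale by $\phi(t) \coloneqq (\psi(t) - \psi(0))/\rho$ and $h(z)
		\coloneqq f(\psi(0) + \rho z)/\rho$.  By \eqref{equ:conj},
		\begin{equation}                                     \label{equ:compare}
			e^{-3} D(t) \leq h(\phi(t)) \leq e^3 D(t)
			\quad\text{for } |t| \leq 2.
		\end{equation}
		Since $\rho \leq 1$, the function $h$ satisfies \eqref{equ:ode} on
		$\phi([-2,2])$, an interval of bounded length.  Let $E(z)$ be the norm
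		of $(h(z), \dotsc, h^{(\ell-1)}(z))$, and let $E^*$ be its maximum on
		that interval.  Gr\"onwall's inequality gives $E^* \leq C E(z)$ at every
		point $z$ of the interval.

		Put $z_i \coloneqq \phi(\tau_i)$.  The distances between these nodes lie
		between $e^{-3} \delta$ and $2e^3 \ell \delta$.  For each $j < \ell$,
		the mean value theorem for divided differences gives a point in their
		convex hull where $|h^{(j)}| \leq C \delta^{-j} \sum_i h(z_i)$.  Moving
		from that point to $z_1$ changes $h^{(j)}$ by at most $C \delta E^*$.
		Therefore
		\[ E^* \leq C \delta^{1-\ell} \sum_i h(z_i) + C \delta E^*, \]
		with $C$ independent of $\delta$.  Fix $\delta$ so that $C\delta \leq
		1/2$, and use \eqref{equ:compare}.
	\end{IEEEproof}

	The bound is linear in $D$, so it survives any number of steps, however
	small they are.

	\begin{proposition}[many steps]                            \label{pro:rigid}
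		Suppose $a$ can be turned into $b$ by signed $k$-steps and
		$\Delta_{a,b} \leq \delta$ on $[-3,2]$.  Then
		\[ \Delta_{a,b}(1) \leq C \sum_{i=1}^\ell \Delta_{a,b}(-2i\delta). \]
	\end{proposition}

	\begin{IEEEproof}
		Let the chain be $a = c_0 \to \dotsb \to c_N = b$.  Put $H_j \coloneqq
		L_{c_j} \circ L_b^{-1}$, and let $D_j$ be the gap of step $j$.  Then
		$D_j \circ H_j = H_{j-1} - H_j \geq 0$, and these functions sum to
		$\Delta_{a,b}$.  On $[-3,2]$ we have $t \leq H_j(t) \leq t + \delta$.
		So $H_j([-3,2])$ covers $[-2,2]$, and $D_j \leq \delta \leq 1$ there.
		Lemma~\ref{lem:step} gives $D_j(H_j(1)) \leq C \sum_i
		D_j(H_j(-2i\delta))$.  Sum over $j$.
	\end{IEEEproof}

\section{Building a Gap of Any Shape}                          \label{sec:shape}

	True inequalities obey no such constraint.  At very low capacity, a zero
	acts on $t = \ln X$ as $2t - e^t + O(e^{2t})$.  So each zero leaves a small
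	exponential term, and the ones around it set the coefficient of that term to
	a power of $2$.  We first show that such coefficients are enough.

	A \emph{dyadic sum} is a finite sum $\sum_{i\geq2} c_i e^{t/2^i}$ in which
	each $c_i$ is $0$ or $\pm 2^j$ for some $j \in \mathbb Z$.

	\begin{lemma}[dyadic sums]                                \label{lem:dyadic}
		Every continuous $f\colon \mathbb R \to [0,\infty)$ is a locally uniform
		limit of dyadic sums that are nonnegative on all of $\mathbb R$.
	\end{lemma}

	\begin{IEEEproof}
		Imitating the Thue--Morse recursion, let $\Phi_0(t) \coloneqq e^t$ and
		\[
			\Phi_{d+1}(t) \coloneqq \Phi_d(Nt) - N^d \Phi_d(t),
			\qquad N \coloneqq 2^{2^d}.
		\]
		The two terms share no exponential.  So $\Phi_d$ is a combination of
		$e^{2^i t}$, $0 \leq i < 2^d$, whose coefficients are signed powers of
		$2$.  The identity $e^{N\lambda t} - e^{\lambda t} = t
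		\int_\lambda^{N\lambda} e^{zt} \,dz$ shows by induction that
		\[ \Phi_d(t) = \gamma_d\, t^d \int e^{\lambda t} \,d\sigma_d(\lambda) \]
		for some $\gamma_d > 0$ and some probability measure $\sigma_d$ on $[1,
		2^{2^d-1}]$.

		Call a monomial $\pi(t) = \pm 2^j \gamma_d t^d$, $j \in \mathbb Z$, an
		\emph{atom}.  For large $m$, the function $\pm 2^{j+md} \Phi_d(t/2^m)$
		is a dyadic sum whose rates lie in the block $[2^{-m}, 2^{2^d-1-m}]$.
		It equals $\pi(t) E(t)$, where $E(t)$ is an average of $e^{\lambda t}$
		over $\lambda$ in that block.

		Fix $R, \varepsilon > 0$.  By Weierstrass's theorem and the density of
		dyadic rationals, there are atoms $\pi_1, \dotsc, \pi_K$ whose sum lies
		strictly between $f$ and $f + \varepsilon$ on $[-3R, 3R]$.  Let $\pi_0 =
		\pi_{K+1}$ be an atom of even degree with $1 \leq \pi_0(2R) < 2$.  If
		the degree is large, then $\pi_0 < \varepsilon$ for $|t| \leq R$, and
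		$\pi_0 \geq \sum_{i=1}^K |\pi_i|$ for $|t| \geq 3R$.

		Give $\pi_0, \dotsc, \pi_{K+1}$ disjoint blocks, in increasing order.
		Then $F \coloneqq \sum_{i=0}^{K+1} \pi_i E_i$ is a dyadic sum.  For $t
		\geq 3R$ the largest $E_i$ is $E_{K+1}$, and for $t \leq -3R$ it is
		$E_0$.  In both cases $F(t) \geq 0$.  Now push all blocks toward $0$, so
		that every $E_i \to 1$ uniformly on $[-3R, 3R]$.  Eventually $F > 0$
		there, and $|F - f| < 4\varepsilon$ on $[-R, R]$.
	\end{IEEEproof}

	Next we turn dyadic sums into strings.  Fix $\mu \in \mathbb Z^Z$.  For a
	large integer $h$, put $\eta \coloneqq 2^{-h}$, $m_0 \coloneqq 0$, and $m_i
	\coloneqq h + \mu_i$ for $1 \leq i \leq Z$.  Consider the binary string
	\[
		c_\mu \coloneqq 1^{2h - m_Z} \,
		(0 1^{2m_Z - m_{Z-1}}) \dotsm (0 1^{2m_1 - m_0}).
	\]
	In the coordinate $\ln X$, the factor $0 1^{2m_i - m_{i-1}}$ sends $t/2^i -
	m_i \ln 2$ to $T_i(t)/2^{i-1} - m_{i-1} \ln 2$, where
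	\[ T_i(t) \coloneqq t - 2^{i-1} B(t/2^i - m_i \ln 2). \]
	So $c_\mu$ sends $t/2^Z - 2h \ln 2$ to $H_\mu(t) \coloneqq T_1 \circ \dotsb
	\circ T_Z(t)$.

	Let $\Sigma(t) \coloneqq \sum_{i=1}^Z e^{t/2^i}$.  By
	Lemma~\ref{lem:loglog}, $1/2 < T_i' < 1$, and $T_i$ moves $t$ to the left by
	$O(\eta e^{t/2^i})$.  Hence every intermediate value in $H_\mu(t)$ lies
	between $t - O(\eta\Sigma)$ and $t$.  The expansion of $B$ then gives
	\begin{equation}                                          \label{equ:expand}
		H_\mu(t)
		= t - \eta \sum_{i=1}^Z 2^{i-1-\mu_i} e^{t/2^i} + O(\eta^2 \Sigma^2),
	\end{equation}
	with a constant that is independent of $h$ and of $t \in \mathbb R$.

	Let $F_0 \geq 0$ be a dyadic sum, let $Z \geq 2$ exceed all of its indices,
	and let $\varepsilon$ be a small power of $2$.  For $2 \leq i \leq Z$,
	choose integers $\mu_i, \nu_i$ with $|\mu_i - \nu_i| \leq 1$ so that
	$2^{i-1} (2^{-\nu_i} - 2^{-\mu_i})$ is the coefficient of $e^{t/2^i}$ in
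	$F_0 + \varepsilon e^{t/2^Z}$.  For $i = 1$, choose $2^{-\nu_1} =
	\varepsilon$ and $\mu_1 = \nu_1 + 2^{Z+1}$.  Then
	\begin{gather}
		H_\mu - H_\nu = \eta F + O(\eta^2 \Sigma^2), \quad\text{where}
		\label{equ:diff} \\
		F \coloneqq F_0 + \varepsilon e^{t/2^Z}
		+ \varepsilon (1 - 2^{\nu_1-\mu_1}) e^{t/2}
		\geq \frac{\varepsilon\Sigma}{2Z}. \notag
	\end{gather}
	The expansion is useless for large $t$.  The large difference $\mu_1 -
	\nu_1$ takes over there.

	\begin{proposition}[global positivity]                    \label{pro:global}
		$c_\mu \> c_\nu$ for all large $h$.
	\end{proposition}

	\begin{IEEEproof}
		We need $H_\mu \geq H_\nu$ on $\mathbb R$.  Put $\zeta \coloneqq t/2 - h
		\ln 2$.  Then $\eta\Sigma \leq Z \max(\eta, e^\zeta)$.  So there is a
		constant $\zeta_0$ such that \eqref{equ:diff} is positive for $\zeta
		\leq \zeta_0$ and large $h$.

		For the remaining $\zeta$, let $U_\mu \coloneqq T_2 \circ \dotsb \circ
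		T_Z$, define $U_\nu$ likewise, and let
		\[ R(z) \coloneqq B(z - \nu_1 \ln 2) - B(z - \mu_1 \ln 2). \]
		Because $T_1$ is $1$-Lipschitz,
		\begin{equation}                                        \label{equ:last}
			H_\mu - H_\nu \geq R(U_\nu/2 - h \ln 2) - |U_\mu - U_\nu|.
		\end{equation}
		The function $R$ is positive, continuous, and independent of $h$, and it
		tends to $2^{Z+1} \ln 2$ at $+\infty$.  Choose $\zeta_1 > \zeta_0$ such
		that $R \geq 2^Z \ln 2$ on $[\zeta_1 - 1, \infty)$.

		For $\zeta_0 \leq \zeta \leq \zeta_1$ and $i \geq 2$, we have $\eta
		e^{t/2^i} = O(\sqrt\eta)$.  So $U_\mu$ and $U_\nu$ are both $t +
		O(\sqrt\eta)$.  The right side of \eqref{equ:last} is $R(\zeta) +
		O(\sqrt\eta)$, which is positive for large $h$.

		For $\zeta \geq \zeta_1$, monotonicity and the estimate at $\zeta_1$
		give $U_\nu/2 - h \ln 2 \geq \zeta_1 - 1$.  For $i \geq 2$, the two
		versions of $T_i$ are $1$-Lipschitz and differ by at most $2^{i-1} \ln
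		2$.  Hence $|U_\mu - U_\nu| < 2^Z \ln 2$, and \eqref{equ:last} is
		positive again.
	\end{IEEEproof}

	\begin{IEEEproof}[Proof of Theorem~\ref{thm:shape}]
		Let $y(t) \coloneqq 1 - \exp(-e^t)$, the inverse of $\ln X$.  By
		Lemma~\ref{lem:dyadic}, we can choose $F_0$ and $\varepsilon$ so that
		$F$ is as close as we like to $g(y(t))/y'(t)$ on a given compact set.
		By \eqref{equ:expand} and \eqref{equ:diff}, $(H_\mu(H_\nu^{-1}(t)) -
		t)/\eta \to F(t)$ locally uniformly as $h \to \infty$.  Equivalently,
		\[
			\frac{I_{c_\mu}(I_{c_\nu}^{-1}(y(t))) - y(t)}\eta
			\longrightarrow y'(t) F(t).
		\]

		It remains to equalize the lengths.  Their difference is $p \coloneqq
		|c_\mu| - |c_\nu| = \sum_i (\mu_i - \nu_i) > 0$.  For an integer $S$,
		let
		\[
			a \coloneqq 0^p 1\, 0^S c_\mu, \qquad
			b \coloneqq 1 0^{2p}\, 0^S c_\nu.
		\]
		These have equal length, and $a \> b$ by \eqref{equ:crude} and
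		Proposition~\ref{pro:global}.  As $x \to 1$, both $1 - I_{0^p1}(x)$ and
		$1 - I_{10^{2p}}(x)$ are asymptotic to $4^p (1-x)^2$.  So $\Gamma
		\coloneqq I_{0^p1} \circ I_{10^{2p}}^{-1}$ satisfies $\ln\Gamma(x) / \ln
		x \to 1$.  Hence $\Gamma(x^{2^{-S}})^{2^S} \to x$ locally uniformly on
		$(0,1)$ as $S \to \infty$, and so $I_a \circ I_b^{-1} \to I_{c_\mu}
		\circ I_{c_\nu}^{-1}$.  Choosing $F$, then $h$, then $S$ achieves any
		accuracy on any compact set, with $\eta$ as small as we like.
	\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main} and Two Corollaries}   \label{sec:main}

	\begin{IEEEproof}[Proof of the limit, (i), and (ii)]
		Let $\omega, \omega'$ be independent sequences of fair bits, and let $a
		= \omega[n]$ and $b = \omega'[n]$.  Both sequences are almost surely
		balanced.  For each $y$, polarization \cite{Ari09} says that
		$I_{\omega[n]}(y)$ tends to $1$ with probability $y$ and to $0$ with
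		probability $1 - y$.  Apply this to all rational $y$ and use
		monotonicity.  We get a threshold $\theta$, uniform on $(0,1)$, such
		that the limit is $1$ for $y > \theta$ and $0$ for $y < \theta$
		(cf.~\cite{HAU14}).  Let $\theta'$ be the threshold of $\omega'$.

		Put $W_n \coloneqq |a|_1 - |b|_1$.  For every fixed event $\mathcal E$,
		\begin{equation}                                         \label{equ:clt}
			\lim \Pr\{\mathcal E, W_n \geq 0\}
			= \lim \Pr\{\mathcal E, W_n \geq n^{1/3}\}
			= \tfrac12 \Pr \mathcal E.
		\end{equation}
		Indeed, the central limit theorem gives this for events that depend on
		finitely many bits, and these approximate every event in probability.

		If $\theta > \theta'$, then $a \> b$ fails for all large $n$.  It also
		fails when $W_n < 0$, by \eqref{equ:weight}.  If $\theta < \theta'$,
		then $W_n \geq n^{1/3}$ implies $a \>_3 b$ for all large $n$, by
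		Proposition~\ref{pro:three}.  Since $\Pr\{\theta < \theta'\} =
		\Pr\{\theta > \theta'\} = 1/2$, equation \eqref{equ:clt} shows that
		$\Pr\{a \> b\}$ and $\Pr\{a \>_3 b\}$ both tend to $1/4$.

		Now let $\mathcal E$ be the event that $\omega$ begins with $11$,
		$\omega'$ begins with $00$, and $0 < \Lambda(\theta') - \Lambda(\theta)
		< 1/4$.  Given its first two bits $c$, a sequence has threshold
		$I_c^{-1}(U)$ with $U$ uniform, and this has positive density on
		$(0,1)$.  So $\Pr \mathcal E > 0$.  On $\mathcal E$ we have $J_a(0) -
		J_b(0) \geq 1/2$, while $L_b^{-1}(0) - L_a^{-1}(0) \to \Lambda(\theta')
		- \Lambda(\theta) < 1/4$.  By Proposition~\ref{pro:two}, $a \>_2 b$
		fails for all large $n$.  Thus $\limsup \Pr\{a \>_2 b\} \leq 1/4 -
		\frac12 \Pr \mathcal E$.
	\end{IEEEproof}

	\begin{IEEEproof}[Proof of (iii)]
		Apply Theorem~\ref{thm:shape} to $g(y) \coloneqq \max(0, y - 1/2)$.
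		Then $\Delta_{a_j,b_j}/\eta_j$ converges locally uniformly to a function
		that is zero for $t \leq 0$ and positive at $t = 1$.  For large $j$, the
		gap is at most $\delta$ on $[-3,2]$ but violates the conclusion of
		Proposition~\ref{pro:rigid}.  So $a_j$ cannot be turned into $b_j$, not
		even by signed $k$-steps.  A common prefix does not change the gap, so
		there are examples of every greater length.
	\end{IEEEproof}

	\begin{corollary}[self-dual]                                \label{cor:dual}
		Draw $a$ uniformly from $\{0,1\}^n$.  Then $\Pr\{a \> \bar a\}$ and
		$\Pr\{a \>_3 \bar a\}$ tend to $1/4$, while $\limsup \Pr\{a \>_2 \bar
		a\} < 1/4$.  With probability tending to $1$, the inequality $a \> \bar
		a$ is equivalent to the two conditions $I_a(1/2) \geq 1/2$ and $|a|_1
		\geq |a|_0$.
	\end{corollary}

	\begin{IEEEproof}
		Repeat the proof of (i) and (ii) with $\omega' = \bar\omega$, so that
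		$\theta' = 1 - \theta$ and $W_n = |a|_1 - |a|_0$.  The two conditions
		are necessary for $a \> \bar a$.  The first agrees with $\theta < 1/2$
		up to an event of vanishing probability, so by \eqref{equ:clt} their
		joint probability also tends to $1/4$.
	\end{IEEEproof}

	A \emph{prefix rule of rules} \cite[Section~VII-A]{WaC23} is given by binary
	strings $\alpha, \beta$ such that $\alpha e \alpha^{-1} \> \beta e
	\beta^{-1}$ for both letters $e \in \{0,1\}$.  For binary $c$ and $d$, it
	infers $\alpha e c \> \beta e d$ from $\alpha c \> \beta d$.  This produces
	inequalities with unboundedly many runs, such as $10c01 \> 01c10$ for every
	$c$.

	\begin{corollary}[rules of rules]                            \label{cor:tbm}
		Fix $k$ and finitely many prefix rules of rules.  Some true inequality
		between binary strings of equal length cannot be derived from these, the
		$k$-run rules, transitivity, concatenation, and duality.
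	\end{corollary}

	\begin{IEEEproof}
		Enlarge $k$ so that each $\alpha e \> \beta e \beta^{-1} \alpha$ is a
		signed $k$-rule.  We claim that every derivable inequality is a chain of
		signed $k$-steps.  Such chains between realistic strings are closed
		under transitivity, concatenation, and duality.  Given a chain from
		$\alpha c$ to $\beta d$, take the step $\alpha e c \to \beta e
		\beta^{-1} \alpha c$.  Then follow the given chain behind the prefix
		$\beta e \beta^{-1}$, arriving at $\beta e d$.  This proves the claim,
		and the proof of (iii) applies.
	\end{IEEEproof}

\section{Conclusions}

	Rewriting with Lin and Wang's two-run rules misses a positive fraction of
	the order of polarized BECs.  One family of three-run rules makes that
	fraction vanish, and no bound on the number of runs removes every exception.
	We do not know how fast the required number of runs grows with $n$, or
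	whether the examples in part (iii) can be made self-dual.  Nor do we know
	whether (iii) persists when negative exponents are unrestricted, which would
	also cover the suffix rules of rules of \cite{WaC23}.

\appendices

\section{Proof of Lemma~\ref{lem:logit}}                        \label{pf:logit}

	We prove the lemma with the stronger bound $|\psi''/\psi'| \leq 1 - \psi'$,
	which is preserved by composition.

	\begin{IEEEproof}
		Let $a = 0^p$, $P \coloneqq 2^p$, and $t = \Lambda(x^P)$.  Then
		\[
			w \coloneqq \psi'(t) = \frac{1 - x^P}{P(1-x)}, \qquad
			\frac{\psi''(t)}{\psi'(t)} = xw - x^P.
		\]
		Clearly $w \geq 1/P$.  Since $w$ is the average of $z^{P-1}$ over $z \in
		[x,1]$, we also have $x^{P-1} \leq w \leq 1$.  It follows that $\psi(t)
		- t = \ln(Pw/x^{P-1}) \geq \ln P$ and that $xw - x^P \geq 0$.  With $x =
		e^{-2z}$, the bound $xw - x^P \leq 1 - w$ reads $\tanh(Pz) \leq P \tanh
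		z$, which holds by concavity.  Duality handles $1^q$.

		For $\psi = \psi_1 \circ \psi_2$, the bounds on the slopes multiply, and
		$|\psi''/\psi'| \leq (1 - \psi_1' \circ \psi_2) \psi_2' + (1 - \psi_2')
		= 1 - \psi'$.
	\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:loglog}}                      \label{pf:loglog}

	\begin{IEEEproof}
		Let $P \coloneqq 2^p > 1$, and define
		\begin{align*}
			\chi(x) & \coloneqq \frac{d \ln X}{d \ln x} = \frac{e^X - 1}X, \\
			\varphi(x) & \coloneqq -\chi(x) \ln x
			= \frac x{X(x)} \cdot \frac{X(1-x)}{1-x}.
		\end{align*}
		At $t = \ln X(x)$, the chain rule gives $A_p'(t) = P \chi(x^P)/\chi(x) =
		\varphi(x^P)/\varphi(x)$.  By their power series, $(e^X - 1)/X$ and
		$X(x)/x$ are strictly increasing.  So $\chi$ strictly increases and
		$\varphi$ strictly decreases.  This gives $1 < A_p' < P$, and in
		particular $0 < B' < 1$.

		A single zero sends $X$ to $X - \ln(2 - e^{-X})$.  This is $X^2 - X^3 +
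		O(X^4)$ as $X \to 0$, and $X - O(1)$ as $X \to \infty$.  Hence $B(t) =
		e^t + O(e^{2t})$ as $t \to -\infty$, and $B(t) - t \to 0$ as $t \to
		\infty$.  The bounds on all of $\mathbb R$ follow by continuity and
		monotonicity.
	\end{IEEEproof}

\end{document}
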